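# Averaging Semialgebraic Control Systems with Analytic Periodic Inputs: Two Frequencies versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which frequencies a multi-frequency control system is approximated by its averaged inclusion with error $O(\epsilon)$. We treat real-analytic periodic inputs that enter through a semialgebraic, locally Lipschitz law, with a compact semialgebraic control set. The estimate holds for all such systems exactly when the frequencies are commensurate, or have rational rank two and a ratio of irrationality exponent $2$. With three independent frequencies it fails for $\dot x=\epsilon u\,(1,b_1(\omega_1t),b_2(\omega_2t),b_3(\omega_3t))$, $|u|\le1$, for every choice of nonconstant analytic periodic $b_j$. If the Diophantine exponent of the frequencies is $\tau\in[1,\infty)$, the error in this class is $O(\epsilon^{2/(\tau+1)})$, and no larger exponent is valid for the whole class.

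## 1. Introduction

Averaging replaces a slowly moving, time-dependent control system by an autonomous differential inclusion. We study its accuracy when one control acts on several periodic inputs. Let $\mathbb T=\mathbb R/\mathbb Z$ and $\omega\in\mathbb R^m\setminus\{0\}$, and consider
$$\dot x=\epsilon g(\omega t,x,u),\qquad u\in U,\qquad x(0)=x_0,\tag{1.1}$$
where $g:\mathbb T^m\times\mathbb R^d\times U\to\mathbb R^d$. Its averaged inclusion, defined through the Aumann integral, is
$$\dot y\in\epsilon\bar G(y),\qquad y(0)=x_0,\qquad \bar G(y)=\lim_{T\to\infty}\frac1T\int_0^Tg(\omega t,y,U)\,dt.\tag{1.2}$$
The averaging error $E(\epsilon)$ is the Hausdorff distance, in the supremum norm on $[0,\epsilon^{-1}]$, between the solution sets of (1.1) and (1.2).

For one frequency, $E(\epsilon)=O(\epsilon)$; see Plotnikov [10] and Bombrun and Pomet [3]. Bright [5, Corollary 4.6] obtained the same order for Minkowski sums of periodic set-valued maps, that is, when each frequency has its own control. In [5, Theorem 5.2] it is also asserted, for all frequencies, when $g=\sum_jg_j(\omega_jt,x,u)$ and the control is shared. That assertion depends on [5, Theorem 4.8], whose proof bounds the distance between two sets by the distances between their coordinate projections. The two diagonals of a square show that this step is invalid, and we shall see that the assertion is false. Our question is: **for which frequencies is it true, if the system is given by ordinary formulas?**

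We interpret "ordinary formulas" by Assumption 2.1, and call the resulting systems *tame*. Their inputs are real-analytic, and their law and control set are semialgebraic. Examples are control-affine systems with trigonometric polynomial time dependence, bounded Lipschitz coefficients, and controls in a ball or a polytope.

The answer involves the Diophantine exponent
$$\tau(\omega)=\inf\{\sigma\ge0:\ \text{for some }c>0,\ |k\cdot\omega|\ge c|k|^{-\sigma}\text{ whenever }k\in\mathbb Z^m,\ k\cdot\omega\ne0\}.$$
Let the *rank* of $\omega$ be the dimension of the rational span of its entries. In rank one, $\tau=0$. In rank $r$, Dirichlet's theorem gives $\tau\ge r-1$. In rank two, $\tau+1$ is the irrationality exponent of the ratio of two independent entries. For almost every $\omega\in\mathbb R^m$ we have $\tau=m-1$; see [11].

Our main result (Theorem 4.1 and Corollary 5.3) is that every tame system satisfies
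$$E(\epsilon)=O(\epsilon)\ \text{ if }\tau\le1,\qquad E(\epsilon)=O\big(\epsilon^{2/(\tau+1)}\big)\ \text{ if }1<\tau<\infty,$$
and that for each $\omega$ with $\tau>1$ no larger exponent holds for all tame systems. Thus Bright's estimate is correct for tame two-frequency systems at almost every ratio and, by Roth's theorem, at every algebraic ratio.

With three independent frequencies, no special construction is needed to violate the estimate. The system
$$\dot x=\epsilon u\,\big(1,b_1(\omega_1t),b_2(\omega_2t),b_3(\omega_3t)\big),\qquad |u|\le1,$$
has $E(\epsilon)/\epsilon\to\infty$ for all nonconstant analytic periodic $b_j$ (Theorem 5.1). For two frequencies analyticity is essential: a single $C^\infty$ system violates the estimate at every irrational ratio (Example 5.6).

Earlier tools give half of our exponent. Artstein's gauge ([1], [5, Theorem 4.1]), combined with the rates for Birkhoff averages of Hölder functions (see Tu, Zhang and Zhu [14]), yields the exponents below $1/(\tau+1)$ when $\tau\ge1$.

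The closest relatives of our dichotomy come from discrepancy theory. Grepstad and Larcher [9] proved that polygons and positively curved convex sets have bounded remainder for almost every linear flow on $\mathbb T^2$; see also [4, 8]. For balls, the change of behavior between two and three dimensions is described by Dolgopyat and Fayad [6]. We need a discrepancy estimate that is uniform over all switching regions of a control system, including degenerate ones, and we obtain it from o-minimality. The use of successive moving averages is taken from [5].

Section 2 fixes the assumptions and gives a dual formula for the error. Section 3 contains the key lemma on partial averages. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

## 2. Notations and Assumptions

We write $e(t)=\exp(2\pi it)$ and $\hat\varphi(k)=\int\varphi(\theta)e(-k\cdot\theta)\,d\theta$. Norms are Euclidean unless indicated otherwise. Positive constants $c,C$ may change from line to line. They may depend on the system and on $\omega$, but not on $\epsilon\in(0,1]$. We call $\omega$ *nonresonant* if it has rank $m$.

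**Assumption 2.1** (tame systems). We have $g(\theta,x,u)=f(b(\theta),q(x),u)$, where

1. $b:\mathbb T^m\to\mathbb R^{n_1}$ is real-analytic;
2. $q:\mathbb R^d\to\mathbb R^{n_2}$ is bounded and Lipschitz;
3. $U\subset\mathbb R^{n_3}$ is nonempty, compact and semialgebraic;
4. $f:\mathbb R^{n_1+n_2+n_3}\to\mathbb R^d$ is semialgebraic and locally Lipschitz, for example a polynomial.

We do not require $g$ to be a sum of single-frequency terms, although all our counterexamples are such sums.

**Remark 2.2.** Let $\omega'$ be a maximal rationally independent subfamily of the entries of $\omega$. Then $\omega=M\omega'/N$ for an integer matrix $M$ and a positive integer $N$. Since $k\cdot\omega=(M^{\mathsf T}k)\cdot\omega'/N$, we have $\tau(\omega)=\tau(\omega')$. Replacing $b(\theta)$ by $b(M\theta)$ and $\omega$ by $\omega'/N$, we may assume in the upper bounds that $\omega$ is nonresonant.

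We use the o-minimal structure $\mathbb R_{\rm an}$, whose sets are called *definable*. The following facts can be found in [7].

* Semialgebraic sets, and graphs of analytic functions restricted to compact cubes, are definable. Definability is preserved by Boolean operations, products and projections, hence also by compositions and by suprema over definable sets.
* In a definable family of subsets of $\mathbb R$, the number of connected components is bounded.
* For a definable family of functions on intervals there is an $N$ with the following property. After removing at most $N$ points, each function is monotone, and either convex or concave, on each remaining interval.

A family of functions $\varphi_\zeta$ on $\mathbb T^m$ is called definable if $(\theta,\zeta)\mapsto\varphi_\zeta(\theta)$ is definable for $\theta\in[0,1]^m$.

Put $G(\theta,x)=\operatorname{conv}g(\theta,x,U)$. By the relaxation theorem, the solutions of (1.1) are dense among those of $\dot x\in\epsilon G(\omega t,x)$, so we may work with the latter. We also use Filippov's inequality. Let $F(t,x)$ be continuous, compact-valued and $\epsilon L$-Lipschitz in $x$, and let $w$ be absolutely continuous. Then some solution of $\dot x\in F(t,x)$, $x(0)=w(0)$, satisfies
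$$\sup_{[0,1/\epsilon]}|x-w|\le\exp(L)\int_0^{1/\epsilon}\operatorname{dist}\big(\dot w(t),F(t,w(t))\big)\,dt.\tag{2.1}$$
For both results see [2, Chapter 10].

For $p:[0,T]\to\mathbb R^d$ of bounded variation, set $\|p\|_*=|p(T)|+\operatorname{Var}p$. The next lemma is the usual support-function formula for the Hausdorff distance, applied in a space of paths.

**Lemma 2.3.** *Let $F_1,F_2$ be continuous maps on $[0,T]$ with nonempty compact convex values in $\mathbb R^d$ and support functions $h_i(t,p)$. Let $X_i$ be the solution set of $\dot x\in F_i(t)$, $x(0)=0$. Then*
$$d_H(X_1,X_2)=\sup_{\|p\|_*\le1}\Big|\int_0^T\big(h_1(t,p(t))-h_2(t,p(t))\big)dt\Big|.$$

*Proof.* By measurable selection, $\sup_{x\in X_i}\int p\cdot\dot x\,dt=\int h_i(t,p(t))\,dt$. Integration by parts gives $|\int p\cdot(\dot x-\dot y)\,dt|\le\|p\|_*\|x-y\|_\infty$ for $x\in X_1$ and $y\in X_2$. This proves "$\ge$".

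The sets $X_i$ are bounded and convex. By the Hahn–Banach theorem, their distance is the supremum of the absolute difference of their support functions over vector measures $\mu$ of total variation at most one. For such $\mu$, the function $p(t)=\mu([t,T])$ satisfies $\|p\|_*\le1$ and $\int x\cdot d\mu=\int p\cdot\dot x\,dt$. This proves "$\le$". ∎

## 3. Key Lemma

In this section the system is tame and $\omega$ is nonresonant. Fix an even Schwartz function $\kappa\ge0$ on $\mathbb R$ with $\int\kappa=1$, $\kappa(0)>0$, and $\hat\kappa(\xi)=0$ for $|\xi|\ge1$.

**Definition 3.1.** For a function $\varphi$ on $\mathbb T^m$ and $S\ge1$, put
$$A\varphi(\theta)=\int_0^1\varphi(\theta+t\omega)\,dt,\qquad K_S\varphi(\theta)=\int_{\mathbb R}\kappa(t)\varphi(\theta+St\omega)\,dt.$$

These operators commute, preserve the mean, and do not increase the supremum norm.

We first show that, for purposes of integration, a definable Hölder function behaves as if it had one more derivative. The proof uses a local supremum of second differences, as in the averaged moduli of smoothness of Sendov and Popov [12].

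**Lemma 3.2.** *Let $\{\varphi_\zeta\}$ be a definable family on $\mathbb T^m$ which is uniformly Hölder with exponent $\alpha\in(0,1]$. Let $Q\ge1$, and let $\mu$ be a probability measure with $\hat\mu(k)=0$ for $0<|k|_\infty<Q$. Then*
$$\Big|\int\varphi_\zeta\,d\mu-\int\varphi_\zeta\,d\theta\Big|\le CQ^{-1-\alpha},$$
*where $C$ depends only on the family.*

*Proof.* Write $\varphi=\varphi_\zeta$ and $\Delta_s(\theta)=|\varphi(\theta+s)-2\varphi(\theta)+\varphi(\theta-s)|$ for $s\in\mathbb R^m$. We claim that
$$\sup\Delta_s\le C|s|^\alpha,\qquad\int\Delta_s\,d\theta\le C|s|^{1+\alpha}.\tag{3.1}$$
The first bound is immediate, and it implies the second when $|s|\ge1$.

Let $0<\ell=|s|<1$. Restrict $\varphi$ to a chord of the unit cube parallel to $s$, and call the restriction $\psi$. The chord splits into a bounded number of intervals $[a,a']$ on which $\psi$ is convex or concave. Points within $\ell$ of their endpoints contribute at most $C\ell^{1+\alpha}$ to the integral of $\Delta_s$ along the chord. On $[a+\ell,a'-\ell]$ the second difference has constant sign. With $\delta(t)=\psi(t)-\psi(t-\ell)$, its integral is
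$$\int_{a'-\ell}^{a'}\delta\,dt-\int_{a+\ell}^{a+2\ell}\delta\,dt=O(\ell^{1+\alpha}).$$
Integrating over the chords proves (3.1).

Next let $W(s)=\prod_iQ\kappa(Qs_i)$. For continuous $\psi$ on $\mathbb T^m$, the function $W*\psi$ is a trigonometric polynomial with frequencies $|k|_\infty<Q$. Hence
$$\int W*\psi\,d\mu=\int\psi\,d\theta.\tag{3.2}$$
Let $M_i\psi(\theta)$ be the supremum of $\psi$ over shifts of the $i$-th coordinate by at most $1/Q$, and let $M=M_1\cdots M_m$. If $\psi\ge0$, then $\psi\le C\,W*M\psi$. So (3.2) gives
$$\int\psi\,d\mu\le C\int M\psi\,d\theta.$$
If $\psi\ge0$ is continuous and ranges over a definable family, it has a bounded number of monotone pieces on each coordinate circle. Its variation there is at most $C\sup\psi$, and therefore
$$\int M_i\psi\,d\theta\le\int\psi\,d\theta+CQ^{-1}\sup\psi.$$
The functions $M_i\psi$ form another definable family, with $Q$ as an added parameter, and have the same suprema. We apply this inequality $m$ times, starting from the family $\Delta_s$ with $|s|\le1$. By (3.1),
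$$\int\Delta_s\,d\mu\le C\big(|s|^{1+\alpha}+Q^{-1}|s|^\alpha\big).$$
The same bound is trivial for $|s|>1$. Since $W$ is even, (3.2) now yields
$$\Big|\int\varphi\,d\mu-\int\varphi\,d\theta\Big|=\Big|\int(\varphi-W*\varphi)\,d\mu\Big|\le\frac12\int W(s)\int\Delta_s\,d\mu\,ds\le CQ^{-1-\alpha}.\qquad∎$$

Derivatives of the support function of $G$ may jump across switching surfaces. One moving average removes such jumps, because an analytic surface cannot contain a piece of a dense orbit.

**Lemma 3.3.** *Let $\{Y_\zeta\}$ be a semialgebraic family of subsets of $\mathbb R^{n_1}$. The functions $\varphi_\zeta=A(\mathbf 1_{Y_\zeta}\circ b)$ form a definable family which is uniformly Hölder with some exponent $\alpha\in(0,1]$.*

*Proof.* The number $\varphi_\zeta(\theta)$ is the length of $\{t\in[0,1]:b(\theta+t\omega)\in Y_\zeta\}$. These sets have a bounded number of components, whose endpoints are definable functions of $(\theta,\zeta)$. Thus the family is definable.

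There are $N$ and $D$ such that membership in each $Y_\zeta$ is decided by the signs of $N$ polynomials of degree at most $D$. The space $V=\{P\circ b:\deg P\le D\}$ is finite-dimensional. Let $\Sigma$ be its unit sphere in the supremum norm.

For $v\in\Sigma$ and $\theta\in\mathbb T^m$, the analytic function $t\mapsto v(\theta+t\omega)$ is not identically zero, since the orbit is dense. Hence one of its derivatives at $0$ is nonzero. By compactness of $\Sigma\times\mathbb T^m$, there are $n\ge1$ and $c>0$ with
$$\max_{0\le i\le n}|(\omega\cdot\nabla)^iv(\theta)|\ge c\qquad(v\in\Sigma,\ \theta\in\mathbb T^m).$$
We deduce that
$$\operatorname{meas}\{t\in[0,1]:|v(\theta+t\omega)|\le\delta\}\le C\delta^{1/n}.\tag{3.3}$$
Indeed, this set has a bounded number of components. Suppose it contains an interval of length $\ell$. The Taylor polynomial of degree $n$ at the left endpoint has supremum norm at least $c\ell^n$ on that interval, by rescaling and equivalence of norms. Thus $c\ell^n\le\delta+C\ell^{n+1}$. Passing to a subinterval gives $\min(\ell,\ell_0)\le C\delta^{1/n}$ for a fixed $\ell_0>0$. As $\ell\le1$, this proves (3.3).

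Suppose exactly one of $b(\theta+t\omega)$ and $b(\theta'+t\omega)$ belongs to $Y_\zeta$. Then one of the $N$ functions $P\circ b$ has different signs, in $\{-,0,+\}$, at the two points. That function is not identically zero, and its normalization $v\in\Sigma$ satisfies
$$|v(\theta+t\omega)|\le|v(\theta+t\omega)-v(\theta'+t\omega)|\le C|\theta-\theta'|.$$
By (3.3), $|\varphi_\zeta(\theta)-\varphi_\zeta(\theta')|\le C|\theta-\theta'|^{1/n}$. ∎

Let $Z$ be the product of a closed ball containing $q(\mathbb R^d)$ and the closed unit ball of $\mathbb R^d$. For $z=(v,p)\in Z$ put
$$\mathcal H(w,z)=\max_{u\in U}p\cdot f(w,v,u),\qquad H(\theta,z)=\mathcal H(b(\theta),z)-\int_{\mathbb T^m}\mathcal H(b(\theta'),z)\,d\theta'.$$
The function $\mathcal H$ is semialgebraic and locally Lipschitz. By equidistribution, $H(\theta,(q(x),p))$ is the difference of the support functions of $G(\theta,x)$ and $\bar G(x)$ at $p$.

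**Lemma 3.4** (key lemma). *There is $\alpha\in(0,1]$ such that for every $\sigma>\tau(\omega)$, and all $S\ge1$, $\theta\in\mathbb T^m$ and $z,z'\in Z$,*
$$|K_SAH(\theta,z)|\le C_\sigma S^{-2/\sigma},\qquad|K_SAH(\theta,z)-K_SAH(\theta,z')|\le C_\sigma S^{-(1+\alpha)/\sigma}|z-z'|.$$

*Proof.* We have $K_S\varphi(\theta)=\int\varphi\,d\mu$ for a probability measure with $|\hat\mu(k)|=|\hat\kappa(Sk\cdot\omega)|$. This measure satisfies the hypothesis of Lemma 3.2 with $Q=\max(1,cS^{1/\sigma})$.

The family $\mathcal H(b(\cdot),z)$ is definable and uniformly Lipschitz. Lemma 3.2 with exponent one gives $|K_SH|\le CQ^{-2}$. Applying $A$ proves the first estimate.

For $z\ne z'$, let $R(w)=(\mathcal H(w,z)-\mathcal H(w,z'))/|z-z'|$. There is a constant $L$, independent of $z,z'$, with $|R\circ b|\le L$. Hence
$$R\circ b=-L+\int_{-L}^L\mathbf 1_{\{R>y\}}\circ b\;dy.$$
The sets $\{R>y\}$ form a semialgebraic family with parameters $(z,z',y)$. Lemmas 3.3 and 3.2 show that $K_SA(\mathbf 1_{\{R>y\}}\circ b)$ differs from its mean by at most $CQ^{-1-\alpha}$, uniformly in these parameters. Integration in $y$ proves the second estimate. ∎

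## 4. Averaging Tame Control Systems

We now apply the key lemma on successive dyadic time scales.

**Theorem 4.1.** *Suppose (1.1) satisfies Assumption 2.1, and let $\tau=\tau(\omega)$.*

1. *If $\tau\le1$, then $E(\epsilon)=O(\epsilon)$.*
2. *If $1<\tau<\infty$, then $E(\epsilon)=O(\epsilon^\gamma)$ for some $\gamma>2/(\tau+1)$, which depends on the system and on $\omega$.*

*Proof.* By Remark 2.2 we may take $\omega$ nonresonant. Set $T=1/\epsilon$.

*Reduction to a scalar integral.* Let $y$ solve either the convexified system or the averaged one. Consider the state-independent maps $F_1(t)=\epsilon G(\omega t,y(t))$ and $F_2(t)=\epsilon\bar G(y(t))$. The path $y$ solves one of the two corresponding inclusions. If their solution sets are less than $\delta$ apart, some solution $w$ of the other is within $\delta$ of $y$.

As an approximate solution of the corresponding state-dependent inclusion, $w$ has defect at most $C\epsilon\delta$. By (2.1), an exact solution lies within $C\delta$ of $y$. Lemma 2.3 therefore gives
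$$E(\epsilon)\le C\epsilon\sup_z\Big|\int_0^TH(\omega t,z(t))\,dt\Big|,\tag{4.1}$$
where $z(t)=(q(y(t)),p(t))$ with $\|p\|_*\le1$. These paths take values in $Z$. They satisfy $\operatorname{Var}z\le C$, because $|\dot y|\le C\epsilon$.

*Successive averages.* For any $\Phi(\theta,z)$ and $s\in\mathbb R$,
$$\Big|\int_0^T\big(\Phi(\omega t,z(t))-\Phi(\omega(t+s),z(t))\big)dt\Big|\le|s|\big(2\sup|\Phi|+\operatorname{Lip}_z\Phi\cdot\operatorname{Var}z\big).\tag{4.2}$$
To see this, shift the variable in the second term. The two intervals of integration differ by a set of measure at most $2|s|$. On their intersection, $\int|z(t)-z(t-s)|\,dt\le|s|\operatorname{Var}z$.

Define $H_{-1}=H$, $H_0=AH$, and $H_j=K_{2^j}H_{j-1}$ for $j\ge1$. The operators are commuting contractions, so for $\sigma>\tau$ Lemma 3.4 gives
$$\sup|H_j|\le C2^{-2j/\sigma},\qquad\operatorname{Lip}_zH_j\le C2^{-(1+\alpha)j/\sigma}.$$
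For $j=-1,0$ these bounds are trivial.

The function $H_j$ is an average of time shifts of $H_{j-1}$, and the mean absolute shift is at most $C2^j$. Averaging (4.2) over these shifts gives
$$\Big|\int_0^T(H_{j-1}-H_j)(\omega t,z(t))\,dt\Big|\le C2^{j(1-(1+\alpha)/\sigma)}.$$
We sum over $0\le j\le J$ and bound the remaining integral by $T\sup|H_J|$. By (4.1),
$$E(\epsilon)\le C\epsilon\sum_{j=0}^J2^{j(1-(1+\alpha)/\sigma)}+C2^{-2J/\sigma}.\tag{4.3}$$

*Choice of parameters.* If $\tau\le1$, take $\sigma=1+\alpha/2$ and let $J\to\infty$. The series converges, which proves (1).

If $\tau>1$, decrease $\alpha$ so that $\alpha<\tau-1$, and take $\sigma=\tau+\alpha/2$. With $R=2^{J/\sigma}$, inequality (4.3) becomes
$$E(\epsilon)\le C\big(\epsilon R^{\sigma-1-\alpha}+R^{-2}\big).$$
Choose $J$ so that $R$ is comparable to $\epsilon^{-1/(\sigma+1-\alpha)}$. This proves (2) with $\gamma=2/(\tau+1-\alpha/2)$. ∎

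**Corollary 4.2.** *Let $\omega=(1,\rho)$. For almost every real $\rho$, and for every real algebraic $\rho$, all tame systems have averaging error $O(\epsilon)$.*

*Proof.* In these cases $\tau(\omega)\le1$, by the Borel–Cantelli lemma and by Roth's theorem [11] respectively. ∎

## 5. Lower Bounds for Single-Input Systems

All our lower bounds are attained by state-independent systems with one bounded control,
$$\dot x=\epsilon u\,B(\omega t),\qquad|u|\le1.\tag{5.1}$$
In each of them $B$ is a sum of functions of one phase, so the hypotheses of [5, Theorem 5.2] hold. When $B$ is analytic, the system is tame.

**Theorem 5.1.** *Let $b_1,\dots,b_m$ be nonconstant real-analytic functions on $\mathbb T$, and let*
$$B(\theta)=(1,b_1(\theta_1),\dots,b_m(\theta_m)).\tag{5.2}$$
*If $\omega$ has rank at least three, the error of (5.1) satisfies $E(\epsilon)/\epsilon\to\infty$ as $\epsilon\to0$.*

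Let $B_n(\theta)$ be the vector with entries $1$, $\cos2\pi l\theta_j$ and $\sin2\pi l\theta_j$, for $1\le l\le n$ and $1\le j\le m$.

**Theorem 5.2.** *Let $\omega$ be nonresonant, let $\sigma>0$, and suppose $|k\cdot\omega|\le C|k|^{-\sigma}$ for infinitely many $k\in\mathbb Z^m$. Then the error of (5.1) with $B=B_n$ satisfies*
$$E(\epsilon)\ge c\epsilon^{\gamma},\qquad\gamma=\frac1{\sigma+1}\Big(2+\frac{2m-1}{4n+2}\Big),$$
*along a sequence $\epsilon\to0$.*

For example, take $m=3$, $n=1$ and $\sigma=2$. Three pure harmonics with any independent frequencies then have error at least $c\epsilon^{17/18}$ along a sequence.

**Corollary 5.3.** *If $1<\tau(\omega)\le\infty$ and $\gamma>2/(\tau(\omega)+1)$, some tame system has an error that is not $O(\epsilon^\gamma)$. Consequently, all tame systems with frequency vector $\omega$ have error $O(\epsilon)$ if and only if one of the following holds:*

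1. *$\omega$ has rank one;*
2. *$\omega$ has rank two, and the ratio of two independent entries has irrationality exponent $2$.*

*Proof.* Apply Theorem 5.2 to a maximal independent subfamily of $\omega$, with $\sigma<\tau$ and $n$ both large enough. This proves the first statement. Together with Theorem 4.1, it shows that the order $O(\epsilon)$ holds throughout the class exactly when $\tau\le1$. This is the stated alternative. ∎

We turn to the proofs of the two theorems. Until further notice $\omega$ is nonresonant. Put $h(\theta,p)=|p\cdot B(\theta)|-\int|p\cdot B|\,d\theta$. By Lemma 2.3,
$$E(\epsilon)=\epsilon D(1/\epsilon),\qquad D(T)=\sup_{\|p\|_*\le1}\Big|\int_0^Th(\omega t,p(t))\,dt\Big|.\tag{5.3}$$
Extending $p$ by zero shows that $D$ is nondecreasing.

For continuous functions $b_j$ on $\mathbb T$, $a\in\mathbb R^m$ and $k\in\mathbb Z^m\setminus\{0\}$, define
$$P(\theta)=\sum_ja_jb_j(\theta_j),\qquad F_k(y)=\int_{\mathbb T^m}|P(\theta)-y|\,e(-k\cdot\theta)\,d\theta.$$
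The function $F_k$ is Lipschitz, and almost everywhere $F_k'(y)=-2\int_{\{P>y\}}e(-k\cdot\theta)\,d\theta$. This derivative vanishes for $|y|>\|P\|_\infty$. Because $P$ is a sum of functions of separate phases, Fubini's theorem gives a product formula:
$$\int_{\mathbb R}F_k'(y)e(\lambda y)\,dy=-\frac{\Pi_k(\lambda)}{\pi i\lambda},\qquad\Pi_k(\lambda)=\prod_{j=1}^m\int_{\mathbb T}e\big(\lambda a_jb_j(t)-k_jt\big)\,dt.\tag{5.4}$$

**Lemma 5.4.** *Let $B$ have the form (5.2) with continuous $b_j$, and suppose $D$ is bounded. Then there is a constant $C$, independent of $a$, such that*
$$\sum_{k\ne0}\frac1{|k\cdot\omega|^2}\int_{\mathbb R}\frac{|\Pi_k(\lambda)|^2}{\lambda^2}\,d\lambda\le C\|P\|_\infty.\tag{5.5}$$

*Proof.* Suppose $D\le D_0$. Fix vectors $p,p'$ and $S>0$, and put
$$I(\theta)=\int_0^S\big(h(\theta+\omega t,p)-h(\theta+\omega t,p')\big)\,dt.$$
Given $\theta$, $\delta>0$ and $N$, density of the orbit provides $T$ and $N$ disjoint intervals $[t_i,t_i+S]\subset(0,T)$ with $|I(\omega t_i)-I(\theta)|<\delta$. Apply (5.3) to the path equal to $p$ on these intervals and to $p'$ elsewhere, and also to the constant path $p'$. Subtracting the two integrals gives
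$$N(|I(\theta)|-\delta)\le D_0\big(2|p'|+2N|p-p'|\big).$$
Letting $N\to\infty$ and $\delta\to0$, we get $|I|\le2D_0|p-p'|$.

Take $p=(-y,a)$ and $p'=(-y',a)$. Parseval's identity for $I$ yields
$$\sum_{k\ne0}|F_k(y)-F_k(y')|^2\,\frac{\sin^2(\pi Sk\cdot\omega)}{(\pi k\cdot\omega)^2}\le4D_0^2|y-y'|^2.$$
In any finite partial sum, take the long-time mean in $S$, divide by $|y-y'|^2$, and let $y'\to y$. It follows that $\sum_{k\ne0}|F_k'(y)|^2/|k\cdot\omega|^2\le8\pi^2D_0^2$ for almost every $y$. Now integrate over $|y|\le\|P\|_\infty$, and use (5.4) and Plancherel's theorem. ∎

To make $\Pi_k$ large, we choose $a$ so that its factors have degenerate stationary points. For nonconstant analytic $b_j$, put $\beta_j=\max b_j'>0$. The zeros of $\beta_j-b_j'$ have even order, so the next lemma always applies with $\nu=3$.

**Lemma 5.5.** *Let the $b_j$ be nonconstant and analytic, and suppose each $\beta_j-b_j'$ has a zero of order at least $\nu-1$, where $\nu\ge3$. There are $N_0$ and $c>0$ with the following property. For every $l\in\mathbb Z^m\setminus\{0\}$, with $a_j=l_j/(\beta_j|l|)$, some integer multiple $k=Nl$, $1\le N\le N_0$, satisfies*
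$$\int_{|k|}^{2|k|}|\Pi_k(\lambda)|^2\,d\lambda\ge c|k|^{-(2m-1)/\nu}.$$

*Proof.* *One factor.* Fix $j$ and drop it from the notation. Let $r-1$ be the highest order of a zero of $\beta-b'$, so that $r=r_j\ge\nu$ is odd. Let $t_i\in[0,1)$ be the zeros of this order, and put $\gamma_i=-b^{(r)}(t_i)/(\beta\,r!)>0$. For an integer $n\ne0$ and $s\ge0$, set
$$\Phi(t)=n\big((1+s)b(t)/\beta-t\big),\qquad I(n,s)=\int_{\mathbb T}e(\Phi(t))\,dt.$$
We claim that for $s=\rho n^{1/r-1}$, uniformly in $\rho\in[0,1]$ as $n\to+\infty$,
$$n^{1/r}I(n,s)=\sum_ie(\Phi(t_i))\,\mathcal A_i(\rho)+o(1),\qquad\mathcal A_i(\rho)=\int_{\mathbb R}e(\rho y-\gamma_iy^r)\,dy.\tag{5.6}$$

We use van der Corput's lemma [13, Chapter VIII]. It states that $|\int e(\Phi)|\le C_{r'}\Lambda^{-1/r'}$ on an interval where $|\Phi^{(r')}|\ge\Lambda$, provided that $r'\ge2$, or that $r'=1$ and $\Phi'$ is monotone. Fix a large $R$ and divide the circle into three parts.

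* On $|t-t_i|\le Rn^{-1/r}$, substitute $t=t_i+n^{-1/r}y$. Then $\Phi(t)-\Phi(t_i)\to\rho y-\gamma_iy^r$ uniformly.
* On a small fixed neighborhood of a zero of lower order $r'-1$, we have $|\Phi^{(r')}|\ge cn$. Its contribution is $O(n^{-1/r'})=o(n^{-1/r})$.
* On the rest, $\Phi'=n\big(s-(1+s)(1-b'/\beta)\big)$ has modulus at least $(cR^{r-1}-1)n^{1/r}$ for large $n$. It has a bounded number of monotone pieces, so the contribution is $O(R^{1-r}n^{-1/r})$.

The improper integrals $\mathcal A_i$ converge uniformly for $\rho\in[0,1]$. Letting $n\to\infty$ and then $R\to\infty$ proves (5.6).

Each $\mathcal A_i$ is continuous, and it is real because $r$ is odd. It is positive at $0$, since $\int_0^\infty\cos(y^r)\,dy=\Gamma(1+1/r)\cos(\pi/2r)>0$. Also $I(-n,s)=\overline{I(n,s)}$. Hence there are $\rho_0\in(0,1]$ and an integer $N_1$, common to all $j$, such that
$$\operatorname{Re}I(n,s)\ge c|n|^{-1/r_j}\tag{5.7}$$
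whenever $|n|\ge N_1$, $0\le s\le\rho_0|n|^{1/r_j-1}$, and every $\Phi(t_i)$ is within $1/6$ of an integer.

*Aligning the phases.* Take $k=N_1N'l$ and $\lambda=(1+s)|k|$. The $j$-th factor of $\Pi_k(\lambda)$ equals $1$ if $l_j=0$, and equals $I(k_j,s)$ otherwise.

For fixed $s$, the finitely many phases $\Phi(t_i)$, over all $j$, are linear in $N'$. Dirichlet's theorem gives a positive integer $N'\le N_2$ that puts all of them within $1/6$ of integers. Here $N_2$ depends only on the functions $b_j$. Set
$$N_0=N_1N_2,\qquad s_0=\rho_0\min_{l_j\ne0}(N_0|l_j|)^{1/r_j-1}.$$
One value of $N'$ works on a subset of $[0,s_0]$ of measure at least $s_0/N_2$. On that subset, (5.7) applies to every nontrivial factor. If $j_0$ attains the minimum in $s_0$, then
$$\int_{|k|}^{2|k|}|\Pi_k|^2\,d\lambda\ge c|l|\,|l_{j_0}|^{-1-1/r_{j_0}}\prod_{j\ne j_0,\ l_j\ne0}|l_j|^{-2/r_j}\ge c|l|^{-(2m-1)/\nu}.$$
Since $|l|\le|k|$, the lemma follows. ∎

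*Proof of Theorem 5.1.* Projecting onto fewer coordinates cannot increase the error. We may therefore assume that $m=3$ and $\omega$ is nonresonant.

By Dirichlet's theorem, $|l\cdot\omega|\le C|l|^{-2}$ for infinitely many $l$. For each of them, take $a$ and $k$ from Lemma 5.5 with $\nu=3$. The term of (5.5) with index $k$ is at least
$$c|k|^4\cdot|k|^{-2}\cdot|k|^{-5/3}=c|k|^{1/3},$$
whereas $\|P\|_\infty$ stays bounded. By Lemma 5.4, $D$ is unbounded. Since $D$ is nondecreasing, (5.3) finishes the proof. ∎

*Proof of Theorem 5.2.* Let $b$ be a primitive of $1-c_n\sin^{2n}\pi t$, where $c_n>0$ makes the mean of this function zero. Then $b$ is a trigonometric polynomial of degree $n$. Lemma 5.5 applies with $b_j=b$ and $\nu=2n+1$.

Take $l$ with $|l|>n$ and $|l\cdot\omega|\le C|l|^{-\sigma}$, and let $a$ and $k$ be given by that lemma. Since $\hat P(k)=0$, the function $F_k$ itself vanishes for $|y|\ge\|P\|_\infty$. By (5.4) and Plancherel's theorem,
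$$\int|F_k|^2\,dy=\int\frac{|\Pi_k(\lambda)|^2}{4\pi^4\lambda^4}\,d\lambda\ge c|k|^{-4-(2m-1)/\nu}.$$
As $\|P\|_\infty\le C$, there is a $y$ with $|y|\le C$ for which $\psi=|P-y|$ satisfies
$$|\hat\psi(k)|\ge c|k|^{-2-(2m-1)/(2\nu)}.\tag{5.8}$$

We now rotate the covector slowly, so as to shift the frequencies into exact resonance. Put
$$\xi=\frac{k\cdot\omega}{|k|^2}\,k,\qquad\epsilon=|\xi|,\qquad T=1/\epsilon,$$
so that $k\cdot(\omega-\xi)=0$. The span of the entries of $B_n$ is invariant under translations. For each $\theta_0$ we may therefore define $p(t)$ by
$$p(t)\cdot B_n(\theta)=P(\theta+\theta_0-t\xi)-y\qquad\text{for all }\theta.$$
Then $|p|\le C$ and $|\dot p|\le C\epsilon$, so $\|p\|_*\le C$ on $[0,T]$. By (5.3), $E(\epsilon)\ge c|J(\theta_0)|$, where
$$J(\theta_0)=\frac1T\int_0^T\psi\big(\theta_0+t(\omega-\xi)\big)\,dt-\int\psi\,d\theta.$$
The resonance gives $\hat J(k)=\hat\psi(k)$, so $\sup|J|\ge|\hat\psi(k)|$. Finally, $0<\epsilon\le C|k|^{-\sigma-1}$. Hence (5.8) gives $E(\epsilon)\ge c\epsilon^\gamma$, and $\epsilon\to0$ as $|l|\to\infty$. ∎

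We close by showing that Corollary 4.2 fails for inputs that are only smooth.

**Example 5.6.** Choose $b\in C^\infty(\mathbb T)$ with $b(t)=t$ on $[-\frac14,\frac14]$ and $b'<1$ on $(\frac14,\frac34)$. For every nonresonant $\omega\in\mathbb R^2$, the system
$$\dot x=\epsilon u\,\big(1,b(\omega_1t),b(\omega_2t)\big),\qquad|u|\le1,$$
has $E(\epsilon)/\epsilon\to\infty$.

To see this, integrate by parts on compact subintervals of $(\frac14,\frac34)$. Uniformly for $|\delta|\le1$, as $|n|\to\infty$ through the integers, we get
$$\int_{\mathbb T}e\big((n+\delta)b(t)-nt\big)\,dt=\int_{-1/4}^{1/4}e(\delta t)\,dt+o(1).$$
The integral on the right is at least $1/\pi$.

Fix a unit vector $a\perp\omega$; both of its entries are nonzero. Infinitely many $k$ satisfy $|k\cdot\omega|\le C/|k|$, and for these $k=(k\cdot a)a+o(1)$. For all large such $k$, it follows that $|\Pi_k(\lambda)|\ge c$ whenever $|\lambda-k\cdot a|\le\frac12$. Each of these $k$ contributes at least a fixed positive amount to the series (5.5), so the series diverges. By Lemma 5.4, $D(T)\to\infty$.
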